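# Warm-starting Contextual Bandits from Mislabeled Data: The Price of an Unknown Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a supervised warm start is worth to a contextual bandit learner when its labels have passed through an unknown invertible noise channel. Such labels can be wrong on every example, and guarantees based on similarity then give them no value. We show that with $K$ actions and $T$ rounds, not knowing the channel costs $\tilde\Theta(K\sqrt T)$ regret, however large the policy class. For large classes, we determine the minimax regret under affine relabeling for every warm-start size, up to logarithms. The upper bound rests on a general result: if the expected costs of the policies are linear in known $d$-dimensional vectors, then regret $\tilde O(\sqrt{dT})$ is achievable without observing any features during the interaction.

## 1 Introduction

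Annotators often disagree with users in systematic ways. An editor may file stories under a neighboring topic, or default to the most common category when unsure. Zhang et al. (2019) study how to warm-start a contextual bandit (CB) learner from such data. Their algorithm, ARRoW-CB, learns how much weight to give the supervised examples, and its guarantee improves when the two sources rank policies similarly.

One of their experiments suggests a different question. They shift every supervised label cyclically by one and find that discarding the warm start works best. Yet the shifted labels contain as much information as the clean ones. All three of their noise models pass the true label through a $K\times K$ confusion matrix, and at least seven of their ten noise conditions use an invertible one. *If the learner must use bandit feedback to discover what the supervised labels mean, how much does that cost?*

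We formalize this through a notion of decodability (§2). When the CB costs are the ground truth (§3), the minimax regret with $n$ supervised examples and a large policy class $\Pi$ is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT\ln|\Pi|},\ K\sqrt T+\kappa T\sqrt{\ln|\Pi|/n}\Big\}\Big),$$
where $\kappa$ measures how much decoding amplifies noise. The warm start pays for the policy class and the interaction pays for the relabeling. Together they can beat either source alone by an unbounded factor. This contrasts with the bound of Zhang et al., in which mixing the sources gains at most a factor $\sqrt2$ (their Proposition 3).

The difficult term is $K\sqrt T$. Searching over confusion matrices with a standard CB algorithm gives $K^{3/2}\sqrt T$. We show that this larger rate is optimal if the decoded source is only similar to the truth in the one-sided sense of Zhang et al. When the supervised costs are the ground truth (§4), even a known cyclic shift can force regret of order $T^{2/3}$.

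**Relation to prior work.** Later work on bandits with biased offline data measures the discrepancy between offline and online rewards (Cheung & Lyu, 2024; Han et al., 2026). Our sources may be arbitrarily far apart in that sense. Correcting losses with an inverse confusion matrix is standard in supervised learning (Natarajan et al., 2013; Patrini et al., 2017), and Hendrycks et al. (2018) estimate the matrix from trusted labels. We have only bandit feedback, and we pay for exploration.

Our main tool concerns linear CBs with unobserved features. With observed features, regret $\tilde O(\sqrt{dT})$ is classical (Chu et al., 2011). Averaging the features under each policy gives an ordinary linear bandit, with regret $\tilde O(d\sqrt T)$ (Hanna et al., 2023). Yan et al. (2026) impute missing features from offline data and obtain $\tilde O(d\sqrt T+\delta_0d^{3/2}T)$, where $\delta_0$ is the error of a conditional model of the features. We compete with an arbitrary policy class instead, need no conditional model, and recover the rate for observed features. We are not aware of an earlier bound of this kind. Borrowed techniques are credited where they are used.

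## 2 Notation and Problem Specification

We use the protocol of Zhang et al. (2019). Two distributions $D^s$ and $D^b$ over contexts and cost vectors in $[0,1]^K$ have the same context marginal. The learner is given a finite class $\Pi$ of maps from contexts to $[K]$. Throughout, $K,n,T\ge2$.

**Warm-start:** The learner sees $n$ independent draws $(x,c^s)$ from $D^s$.

**Interaction:** In round $t\le T$, a fresh pair $(x_t,c_t^b)\sim D^b$ is drawn. The learner sees $x_t$, picks $a_t$, and sees only $c^b_t(a_t)$.

Let $L(\pi)=\mathbb E\,c^b(\pi(x))$. The CB regret is
$$\mathbf R^b=\mathbb E\sum_{t=1}^T c_t^b(a_t)-T\min_{\pi\in\Pi}L(\pi).$$
The supervised regret $\mathbf R^s$ is the same quantity with $\mathbb E[c^s(\cdot)\mid x]$ as the cost. Zhang et al. compare with the best policy on the realized contexts. In expectation this adds at most $\sqrt{T\ln|\Pi|/2}$, by an amount that is the same for every algorithm, so we leave it out.

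A *dictionary* is a known map $\psi(x,c^s,a)\in\mathbb R^d$ with Euclidean norm at most one. Each $\theta\in\mathbb R^d$ relabels a supervised example by giving action $a$ the cost $\langle\theta,\psi(x,c^s,a)\rangle$. Let $L_\theta(\pi)$ be the expected relabeled cost of $\pi$. We fix a known radius $\rho\ge1$, which enters our bounds only through logarithms.

**Definition 1.** For $\kappa\ge1$, the pair $(D^s,D^b)$ is *$(\kappa,\Delta)$-decodable* if some $\theta^*$ with $\|\theta^*\|\le\rho$ satisfies $|\langle\theta^*,\psi(x,c^s,a)\rangle|\le\kappa$ almost surely for all $a$, and
$$|L(\pi)-L_{\theta^*}(\pi)|\le\Delta\qquad\text{for all }\pi\in\Pi.$$

The learner is not told $\theta^*$ or $\Delta$, and $\Pi$ need not contain a Bayes-optimal policy.

The *affine dictionary* is $\psi=e_a\otimes(1,c^s)/\sqrt{K+1}$, with $d=K(K+1)$. It represents all relabelings $c^s\mapsto w+Wc^s$. With it we take $\rho=4\kappa K^3$, which covers all $(w,W)$ with entries of magnitude at most $3\kappa K$.

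**Label channels.** Suppose $c^b=\mathbf 1-e_y$ and $c^s=\mathbf 1-e_{\tilde y}$, where $\mathbb P(\tilde y=i\mid x,y)=H_{iy}$ for an invertible matrix $H$. Then
$$\mathbb E[c^b\mid x]=\mathbf 1-H^{-1}(\mathbf 1-\mathbb E[c^s\mid x]).$$
So the pair is $(\kappa,0)$-decodable in the affine dictionary, with $\kappa=1+\max_{ij}|H^{-1}_{ij}|$.

The uniform and majority noise of Zhang et al. have $H=(1-p)I+p\nu\mathbf 1^\top$ for a probability vector $\nu$, with inverse $(I-p\nu\mathbf 1^\top)/(1-p)$. Thus $\kappa\le3$ for $p\le1/2$. Their cyclic noise also has $\kappa\le3$ at $p=1/4$ (by a Neumann series) and at $p=1$.

We write $c,C,C_0$ for positive universal constants. The notation $\tilde O$ hides powers of $\ln(Kd\rho T)$, and never hides $\ln|\Pi|$.

### 2.1 Limits of Simple Strategies

Suppose the warm start is unlimited and $H$ is unknown. Reweighting does not solve the problem: if two labels are swapped, every positive weight pushes the learner toward the wrong one. Estimating $\mathbb P(\tilde y\mid x)$ is also unavailable in general, since no assumption makes this function learnable from any fixed number of examples.

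Two reductions do work. We can train one policy for each $\theta$ in a fine net and run Exp4 (Auer et al., 2002) on the results. This costs $\tilde O(\sqrt{KdT})=\tilde O(K^{3/2}\sqrt T)$. Alternatively, we can treat policies as the arms of a $d$-dimensional linear bandit, at cost $\tilde O(d\sqrt T)=\tilde O(K^2\sqrt T)$.

The first reduction ignores linearity. The second ignores the fact that many policies choose the same action at a given context. Our algorithm uses both facts.

## 3 Contextual Bandit Ground Truth Setting

### 3.1 Algorithm

We first assume that each policy comes with a known vector $v_\pi$, with $\|v_\pi\|\le1$, such that
$$|L(\pi)-\langle\theta^*,v_\pi\rangle|\le\varepsilon\quad\text{for all }\pi\in\Pi,\qquad\|\theta^*\|\le\rho.\tag{1}$$
The warm start will supply these vectors. For a distribution $Q$ on $\Pi$, define $v_Q$ and $L(Q)$ by averaging, and let $Q(a\mid x)=\mathbb P_{\pi\sim Q}(\pi(x)=a)$.

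**Intuition.** Draw a standard Gaussian $g\in\mathbb R^d$ and play a policy $\pi_g$ whose vector is extreme in a direction determined by $g$. If $\varepsilon=0$, then
$$\mathbb E[g\,c^b(a)]=\mathbb E[g\,v_{\pi_g}^\top]\,\theta^*.$$
The matrix on the right is known, so $g$ is an instrumental variable for $\theta^*$. It is a noisy one, since $\mathbb E\|g\|^2=d$.

However, the cost depends on $g$ only through the action. We can therefore replace $g$ by $\mathbb E[g\mid x,a]$ without changing the identity. Conditioning a Gaussian on one of $K$ outcomes typically moves its mean by only $O(\sqrt{\ln K})$, as in the level-one inequality of Talagrand (1996). The total variance drops from $d$ to $O(\ln K)$.

The perturbation comes from linear Thompson sampling (Agrawal & Goyal, 2013), and the estimator is a generalized method of moments (Hansen, 1982). As in Zanette et al. (2021), the design within each call does not depend on the observed costs. The outer loop is phased elimination (see Lattimore et al., 2020).

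Let $\ell=\lceil C_0\ln(2Kd\rho T)\rceil$ for a sufficiently large $C_0$. Both procedures stop when the $T$ rounds run out.

> **Algorithm 1: Evaluate$(\mathcal Q,\gamma)$**
>
> Set $\omega=\gamma/\ell$, $N=\lceil(Kd\rho\ell/\omega)^2\rceil$, $J=I_d/\rho^2$ and $z=0$. Repeat:
>
> 1. Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_d)$. Let $Q_j$ maximize $\langle J^{-1/2}g_j,v_Q\rangle$ over $Q\in\mathcal Q$. Set $B=\frac1N\sum_jg_jv_{Q_j}^\top$.
> 2. If $\operatorname{tr}(BJ^{-1/2})\le\omega$, return $\hat\theta=J^{-1}z$.
> 3. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $BJ^{-1/2}$, and let $r$ maximize $r\sigma_r$. Let $P\in\mathbb R^{r\times d}$ have the top $r$ left singular vectors as rows. Set $A=PB$, $b=r\ell$ and
> $$u(x,a)=\frac{P\sum_jQ_j(a\mid x)\,g_j}{\max\{d,\ \sum_jQ_j(a\mid x)\}}.$$
> 4. Play $\frac1N\sum_jQ_j$ for a batch of $2b$ rounds, and write $u_t=u(x_t,a_t)$. From the first $b$ rounds, form $M=\frac\ell rI_r+\frac1b\sum_tu_tu_t^\top$. From the last $b$, form $y=\frac1b\sum_tu_t\,c^b_t(a_t)$.
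> 5. Update $J\leftarrow J+bA^\top M^{-1}A$ and $z\leftarrow z+bA^\top M^{-1}y$.

> **Algorithm 2: Elimination**
>
> Let $\mathcal Q_1$ be the set of all distributions on $\Pi$. Let $E=\lceil\log_2T\rceil$ and $\gamma_e=2^{-e}$. For $e=1,\dots,E$, set $\hat\theta_e=\text{Evaluate}(\mathcal Q_e,\gamma_e)$ and
> $$\mathcal Q_{e+1}=\Big\{Q\in\mathcal Q_e:\ \langle\hat\theta_e,v_Q\rangle\le\min_{Q'\in\mathcal Q_e}\langle\hat\theta_e,v_{Q'}\rangle+\gamma_e\Big\}.$$
> In the remaining rounds, called phase $E+1$, play any element of $\mathcal Q_{E+1}$.

The next theorem is proved in Appendix B.

**Theorem 1.** *Under (1), and without knowing $\varepsilon$, Algorithm 2 satisfies*
$$\mathbf R^b\le C\ell^3\big(\sqrt{dT}+d\varepsilon T\big).$$

The bound is polylogarithmic in $K$ and does not depend on $|\Pi|$.

There are two ways to obtain the vectors from the warm start.

- The *direct* version takes $v_\pi$ to be the sample average of $\psi(x,c^s,\pi(x))$.
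- The *pruned* version splits the sample in half. On the first half, it minimizes the empirical relabeled cost for each $\theta$ in a $1/T$-net of the radius-$\rho$ ball. This gives a class $\Pi'$ of at most $(3\rho T)^d$ policies. It then runs the direct version on $\Pi'$, using the second half.

**Theorem 2.** *Suppose the pair is $(\kappa,\Delta)$-decodable. The direct version satisfies*
$$\mathbf R^b\le C\ell^3\Big(\sqrt{dT}+d\Delta T+d\kappa T\sqrt{\ln(2|\Pi|)/n}\Big),$$
*and the pruned version satisfies*
$$\mathbf R^b\le C\kappa T\sqrt{\ln(2|\Pi|)/n}+C\ell^4\Big(\sqrt{dT}+d\Delta T+\kappa T\sqrt{d^3/n}\Big).\tag2$$

The first term of (2) is the usual bound for a learner who is told $\theta^*$. The other terms do not involve $\Pi$.

The direct version only needs to optimize linear functions over $\operatorname{conv}\{v_\pi\}$ cut by at most $E$ halfspaces. Up to numerical precision, this takes polynomially many calls to an empirical risk minimizer on relabeled warm-start data (Grötschel et al., 1988). Pruning takes a number of calls exponential in $d$.

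### 3.2 Optimality and Robustness

We now specialize to the affine dictionary. Appendix D proves the following lower bounds.

**Theorem 3.** *(a) For every integer $m\ge1$ and all $K,\kappa,n,T$, there is a class with $|\Pi|\le K^m$ on which every algorithm has, for some $(\kappa,0)$-decodable pair,*
$$\mathbf R^b\ge c\min\Big\{T,\ \sqrt{KmT},\ K\sqrt T+\kappa T\sqrt{m/n}\Big\}.\tag3$$

*(b) Let $4$ divide $K$ and let $T\ge K^4$. There is a class on which every algorithm, even one that knows $D^s$, has $\mathbf R^b\ge K\sqrt T/320$ for some multiclass problem and some label channel with $\max_{ij}|H^{-1}_{ij}|\le2$.*

**Minimax regret.** Take the better of Exp4 and (2), with $\Delta=0$ and $d=K(K+1)$. This matches (3) up to logarithms whenever $m\ge K^6$ or $n\ge\kappa^2K^4T$. Part (b) shows that the $K\sqrt T$ term is already necessary for zero-one costs and well-conditioned confusion matrices.

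**Arbitrary warm starts.** Like ARRoW-CB, the algorithm can be protected against a useless source. We make it one expert in Exp4 and discount its losses while it is learning. This biasing device comes from work on combining bandit algorithms (Foster et al., 2020).

**Proposition 1.** *For each $\mu>0$ there is an algorithm that, for every pair of sources, satisfies*
$$\mathbf R^b\le C\ell^3\sqrt{dT}+3\mu KT+\ln(2|\Pi|)/\mu.$$
*On $(\kappa,\Delta)$-decodable pairs, it also satisfies (2) with $3\mu KT+1/\mu$ added.*

With the affine dictionary and $\mu=T^{-1/2}$, the order of (2) is unchanged, and the regret never exceeds $\tilde O(K\sqrt T)+\sqrt T\ln(2|\Pi|)$. The same linear dependence on $\ln|\Pi|$ appears in the model selection frontier of Marinov & Zimmert (2021).

**One-sided similarity.** Definition 1 is two-sided. Applying the similarity notion of Zhang et al. to the relabeled source would require only
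$$L_{\theta^*}(\pi)-L_{\theta^*}(\pi^*)\ge\alpha\big(L(\pi)-L(\pi^*)\big)-\Delta\qquad\text{for all }\pi\in\Pi,\tag4$$
where $\alpha>0$ and $\pi^*$ minimizes $L$. This relaxation costs a factor $\sqrt K$.

**Theorem 4.** *Replace the last condition of Definition 1 by (4). Then Exp4 on $\Pi'$ satisfies*
$$\mathbf R^b\le C\sqrt{KdT\ell}+\frac C\alpha\Big(1+\Delta T+\kappa T\sqrt{\ln(2|\Pi|)/n}\Big).$$
*Conversely, take the affine dictionary, $\alpha=\kappa=1$, $\Delta=0$, $K$ divisible by $6$, and $T\ge K^7$. There is a class on which every algorithm, even one that knows $D^s$, has worst-case regret at least $cK^{3/2}\sqrt T$.*

## 4 Supervised Ground Truth Setting

Now the learner is charged $c^s$, and its bandit feedback is the relabeled signal. We consider the simplest relabeling, an unknown permutation $\sigma$ of $[K]$:
$$\mathbb E[c^b(\sigma(a))\mid x]=\mathbb E[c^s(a)\mid x]\qquad\text{for all }x,a.\tag5$$

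The sources now exchange roles. The learner explores uniformly, trains one policy per permutation on the bandit data, and uses the supervised examples to choose among these policies. Appendix F shows that the better of this procedure and supervised learning alone is optimal.

**Theorem 5.** *Let $K\ge4$ be even and let $m\ge1$ be an integer. Under (5), the minimax supervised regret for the worst class with $|\Pi|\le K^m$ is, up to a factor $O(\sqrt{\ln K})$,*
$$\min\Big\{T,\ T\sqrt{m/n},\ T\sqrt{K/n}+(Km)^{1/3}T^{2/3}\Big\}.$$
*A lower bound of $c\min\{T,\ T\sqrt{m/n},\ (Km)^{1/3}T^{2/3}\}$ holds even when $\sigma$ is known to be the cyclic shift.*

The exponent $2/3$ arises because the learner may have to play a bad action to learn about a good one, as with weakly observable feedback graphs (Alon et al., 2015).

## 5 Discussion and Future Work

Supervised labels can be useful without resembling the truth. It is enough that a low-dimensional linear correction recovers the true costs, and bandit feedback can learn this correction at the parametric rate.

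Some gaps remain. We do not know whether the term $\kappa T\sqrt{d^3/n}$ in (2) is needed, so the minimax rate is open when both the class and the warm start are small. Our oracle-efficient version loses a factor $d$ in the supervised term. Theorem 1 amplifies misspecification by $d$, whereas algorithms with regret $d\sqrt T$ amplify it by $\sqrt d$ (Lattimore et al., 2020). Finally, we have not optimized constants or run experiments.

## A Standard Inequalities

For F1 and F3 see Boucheron et al. (2013), for F2 see Tropp (2012), and for the analysis behind F5 see Auer et al. (2002).

**F1.** If $f$ is $\Lambda$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(f(g)\ge\mathbb Ef(g)+s)\le e^{-s^2/(2\Lambda^2)}$.

**F2.** Let $X_1,\dots,X_b$ be independent $r\times r$ matrices with $0\preceq X_t\preceq RI$ and $\mathbb EX_t=I$. Then $\frac12I\preceq\frac1b\sum_tX_t\preceq\frac32I$, except with probability at most $2re^{-b/(12R)}$.

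**F3.** Consider $k$ sample means, each of $n$ i.i.d. variables. If the variables lie in $[-\kappa,\kappa]$, the expected largest absolute deviation is at most $\kappa\sqrt{2\ln(2k)/n}$. If they lie in $[0,K]$ and have variance at most $K$, it is at most $\sqrt{2K\ln(2k)/n}+K\ln(2k)/(3n)$.

**F4.** Let $\varphi$ be even and convex, let $X_t$ be independent bounded vectors, and let $\zeta_t$ be independent standard Gaussians. Then
$$\mathbb E\varphi\Big(\sum_t(X_t-\mathbb EX_t)\Big)\le\mathbb E\varphi\Big(2\sum_t\operatorname{sign}(\zeta_t)X_t\Big)\le\mathbb E\varphi\Big(\sqrt{2\pi}\sum_t\zeta_tX_t\Big),$$
by symmetrization and Jensen's inequality. Jensen's inequality also shows that $\mathbb E\varphi(G)$ is monotone in the covariance of a centered Gaussian $G$.

**F5.** Exponential weights with rate $\mu$, prior $q_1$ and nonnegative losses $h_{t,i}$ satisfies, for every $i$,
$$\sum_t\big(\langle q_t,h_t\rangle-h_{t,i}\big)\le\frac{\ln(1/q_{1,i})}\mu+\frac\mu2\sum_{t,j}q_{t,j}h_{t,j}^2.$$
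Exp4 uses unbiased importance-weighted losses $\hat c_{t,j}$ with $\mathbb E\sum_jq_{t,j}\hat c_{t,j}^2\le K$. With $k$ experts, its regret is at most $\sqrt{2KT\ln k}$.

## B Proof of Theorem 1

Define the seminorm $|h|_{\mathcal Q}=\max_{Q,Q'\in\mathcal Q}\langle h,v_Q-v_{Q'}\rangle$, and let $\beta=24d\ell^2\varepsilon$.

**Lemma 1.** *Let $1/(2T)\le\gamma\le1/2$. Conditionally on the past, with probability at least $1-T^{-2}$, Evaluate$(\mathcal Q,\gamma)$ uses at most $10d\ell^6/\gamma^2$ rounds and, if it returns, $|\hat\theta-\theta^*|_{\mathcal Q}\le\gamma/2+\beta$.*

*Proof of Theorem 1.* The lemma holds for all calls except with probability $1/T$, and the exceptional event contributes at most $1$ to the regret. Assume that it holds.

Write $f(Q)=\langle\theta^*,v_Q\rangle$ and $f_e=\min_{\mathcal Q_e}f$. If $\beta\le\gamma_e/2$, the minimizer of $f$ survives phase $e$, so $f_{e+1}=f_e$. Otherwise the empirical minimizer, which always survives, shows that $f_{e+1}\le f_e+2\beta$. Moreover, every $Q\in\mathcal Q_{e+1}$ has $f(Q)\le f_e+\frac32\gamma_e+\beta$. Together with (1), these facts give
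$$L(Q)-\min_\Pi L\le3\gamma_e+2E\beta+2\varepsilon\qquad\text{for all }Q\in\mathcal Q_e.\tag6$$
For $e=1$, this holds because costs lie in $[0,1]$.

Since $\mathcal Q_e$ is convex, phase $e$ plays only elements of $\mathcal Q_e$. Let $T_e$ be its length and let $\gamma^*=\ell^3\sqrt{d/T}$, noting that $\gamma_{E+1}\le\gamma^*$. Splitting the phases according to whether $\gamma_e\le\gamma^*$,
$$\sum_e3\gamma_eT_e\le3\gamma^*T+\sum_{e:\gamma_e>\gamma^*}\frac{30d\ell^6}{\gamma_e}\le63\ell^3\sqrt{dT}.\tag7$$
The theorem follows from (6), (7) and $E\le\ell$. ∎

*Proof of Lemma 1.* Let $\mathcal G$ be generated by the past, the Gaussian draws, and the first halves of the batches. The second halves affect only $z$. Hence the policies played, the functions $u$, the matrices $A,M,J$, the batch lengths and the decision to return are all $\mathcal G$-measurable. Given $\mathcal G$, the second-half rounds are independent, each a fresh draw under its batch's policy. The call makes at most $T+1$ passes through the loop.

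**Step 1: three events.** Let $\mathcal E_1$ be the event that, in every pass,
$$\Big\|\sum_jq_jg_j\Big\|\le\sqrt\ell\,\max\Big\{d,\sum_jq_j\Big\}\qquad\text{for all }q\in[0,1]^N.\tag8$$
For a set $S$ of size $k\ge1$, F1 gives
$$\Big\|\sum_{j\in S}g_j\Big\|\le\sqrt k\Big(\sqrt d+\tfrac12\sqrt{k\ell}\Big)\le\frac d2+\frac{k(1+\sqrt\ell)}2,$$
except with probability $e^{-k\ell/8}$. There are at most $N^k$ such sets. If the bound holds for all sets, then (8) follows from the identity $\sum_jq_jg_j=\int_0^1\sum_{j:q_j>s}g_j\,ds$ and $\ell\ge4$. Thus $\mathbb P(\mathcal E_1^c)\le2(T+1)Ne^{-\ell/8}$.

On $\mathcal E_1$ we have $\|u\|^2\le\ell$, so $\operatorname{tr}M\le2\ell$. Splitting into positive and negative parts, and using $N\ge d$, we also have
$$\Big\|\frac1N\sum_j\xi_jg_j\Big\|\le2\sqrt\ell\qquad\text{for all }\xi\in[-1,1]^N.\tag9$$

Let $\mathcal E_2$ be the event that, in every pass,
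$$\operatorname{tr}(BJ^{-1/2})\ge\mathbb E_g\max_{Q\in\mathcal Q}\langle J^{-1/2}g,v_Q\rangle-\omega.$$
Given $J$, the trace is the average of $N$ independent copies of this maximum, which is $\rho$-Lipschitz in $g$. By F1, $\mathbb P(\mathcal E_2^c)\le(T+1)e^{-\ell^2/2}$.

Let $M'$ be the analogue of $M$ computed from the second half of a batch. Let $\mathcal E_3$ be the event that $M'\preceq3M$ in every completed batch. Condition on the start of a batch for which (8) holds. The matrices $u_tu_t^\top+\frac\ell rI$ are i.i.d., with mean $\Sigma\succeq\frac\ell rI$. After conjugation by $\Sigma^{-1/2}$, they have norm at most $r+1\le2r$. Applying F2 to both halves gives $\mathbb P(\mathcal E_1\setminus\mathcal E_3)\le4dTe^{-\ell/24}$.

**Step 2: the number of rounds.** Work on $\mathcal E_1$. A pass that does not return has
$$\omega<\sum_i\sigma_i\le r\sigma_r\sum_{i\le d}\frac1i\le r\sigma_r\ell.$$
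Since $AJ^{-1}A^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)\succeq\sigma_r^2I$, its update increases $\ln\det J$ by
$$\begin{aligned}\ln\det\big(I+bM^{-1/2}AJ^{-1}A^\top M^{-1/2}\big)&\ge\ln\det(I+b\sigma_r^2M^{-1})\\&\ge r\ln\Big(1+\frac{br\sigma_r^2}{\operatorname{tr}M}\Big)\ge r\ln\Big(1+\frac{(r\sigma_r)^2}2\Big)\ge\frac{r\omega^2}{4\ell^2}.\end{aligned}$$
The second inequality applies Jensen's inequality to the convex function $s\mapsto\ln(1+b\sigma_r^2/s)$ at the eigenvalues of $M$.

By (9), $\|B\|_{\rm op}\le2\sqrt\ell$, so $A^\top M^{-1}A\preceq4dI$. The total increase of $\ln\det J$ is therefore at most $d\ln(1+4d\rho^2T)\le d\ell$. Indexing the completed batches by $k$, we obtain
$$\sum_kb_k=\ell\sum_kr_k\le4d\ell^4/\omega^2.\tag{10}$$
An unfinished batch adds at most $2d\ell$ rounds. The total is at most $10d\ell^6/\gamma^2$.

**Step 3: the Gaussian width.** Let $\mathcal F\in\mathcal G$ be the event that $\mathcal E_1$ and $\mathcal E_2$ hold and the call returns. From now on, $J$ is the final matrix. On $\mathcal F$, the stopping rule gives
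$$\mathbb E_g|J^{-1/2}g|_{\mathcal Q}=2\,\mathbb E_g\max_{Q\in\mathcal Q}\langle J^{-1/2}g,v_Q\rangle\le4\omega.\tag{11}$$
For a unit vector $s$, condition on $\langle g,s\rangle$ and apply Jensen's inequality. The left side of (11) is then at least $\sqrt{2/\pi}\,|J^{-1/2}s|_{\mathcal Q}$. Hence
$$|J^{-1/2}h|_{\mathcal Q}\le6\omega\|h\|\qquad\text{for all }h.\tag{12}$$

**Step 4: the bias.** Fix a batch and write $s_a(x)=\sum_jQ_j(a\mid x)$. Action $a$ is played with probability $s_a(x)/N$, so
$$\mathbb E[y\mid\mathcal G]=\frac1N\,\mathbb E_{(x,c^b)}\sum_ac^b(a)\min\{1,s_a(x)/d\}\,P\sum_jQ_j(a\mid x)g_j.$$
By (8), replacing the minimum by $1$ changes this vector by at most $Kd\sqrt\ell/N$ in norm. The result is $\frac1NP\sum_jg_jL(Q_j)$, which is within $2\sqrt\ell\,\varepsilon$ of $A\theta^*$ by (1) and (9). So the residual $w_k=\mathbb E[y_k\mid\mathcal G]-A_k\theta^*$ satisfies
$$w_k^\top M_k^{-1}w_k\le d\,(2\varepsilon+Kd/N)^2.$$

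Write $\hat\theta-\theta^*=\delta+\nu$, where
$$\delta=J^{-1}\Big(-\frac{\theta^*}{\rho^2}+\sum_kb_kA_k^\top M_k^{-1}w_k\Big),\qquad\nu=\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal G]\big).$$
Here $t$ ranges over second-half rounds, and $X_t=J^{-1}A_k^\top M_k^{-1}u_tc^b_t(a_t)$ for $t$ in batch $k$.

Since $J=I/\rho^2+\sum_kb_kA_k^\top M_k^{-1}A_k$, Cauchy–Schwarz gives, for every $h$,
$$\langle h,J\delta\rangle\le\sqrt{h^\top Jh}\,\Big(1+\sum_kb_kw_k^\top M_k^{-1}w_k\Big)^{1/2}.$$
Take $h=\delta$, and use (10) and the choice of $N$:
$$\|J^{1/2}\delta\|\le1+\frac{2d\ell^2}\omega\Big(2\varepsilon+\frac{Kd}N\Big)\le2+\frac{4d\ell^2\varepsilon}\omega.$$
By (12), $|\delta|_{\mathcal Q}\le12\omega+\beta\le\gamma/4+\beta$ on $\mathcal F$.

**Step 5: the noise.** Apply F4 conditionally on $\mathcal G$, with $\varphi(h)=(|h|_{\mathcal Q}-\gamma/8)_+$. Given all the data, $\sqrt{2\pi}\sum_t\zeta_tX_t$ is a centered Gaussian with covariance at most
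$$2\pi J^{-1}\Big(\sum_kb_kA_k^\top M_k^{-1}M_k'M_k^{-1}A_k\Big)J^{-1}.$$
On $\mathcal E_3$, this is at most $25J^{-1}$. On all of $\mathcal E_1$ we have $M_k'\preceq2dM_k$, so it is at most $16dJ^{-1}$.

On $\mathcal F$, by (11) and (12), the function $g\mapsto|5J^{-1/2}g|_{\mathcal Q}$ has mean at most $20\omega\le\gamma/16$ and is $30\omega$-Lipschitz. Integrating F1 gives $\mathbb E_g\varphi(5J^{-1/2}g)\le\gamma e^{-c\ell^2}$. Also, $\mathbb E_g\varphi(4\sqrt dJ^{-1/2}g)\le16\sqrt d\,\omega\le\sqrt d\,\gamma$. Therefore
$$\mathbb E[\varphi(\nu);\mathcal F]\le\gamma e^{-c\ell^2}+\sqrt d\,\gamma\;\mathbb P(\mathcal E_1\setminus\mathcal E_3).$$
By Markov's inequality,
$$\mathbb P\big(\mathcal F,\ |\nu|_{\mathcal Q}>\gamma/4\big)\le8e^{-c\ell^2}+32d^{3/2}Te^{-\ell/24}.$$

Finally, $N\le2(2Kd\rho T\ell^2)^2$. For large enough $C_0$, this last probability and those of $\mathcal E_1^c$ and $\mathcal E_2^c$ sum to at most $T^{-2}$. ∎

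## C Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* In the direct version, (1) holds with
$$\varepsilon=\Delta+\max_\pi|\langle\theta^*,v_\pi\rangle-L_{\theta^*}(\pi)|.$$
By F3, $\mathbb E\varepsilon\le\Delta+\kappa\sqrt{2\ln(2|\Pi|)/n}$. Apply Theorem 1 conditionally on the warm start and take expectations.

For the pruned version, let $\pi'\in\Pi'$ be the policy trained at the net point nearest to $\theta^*$. It minimizes the empirical $\theta^*$-cost to within $2/T$. By F3,
$$\mathbb E L_{\theta^*}(\pi')-L_{\theta^*}(\pi^*)\le\frac2T+2\kappa\sqrt{\frac{2\ln(2|\Pi|)}{\lfloor n/2\rfloor}}.\tag{13}$$
So $\mathbb E\min_{\Pi'}L-\min_\Pi L$ is at most the right side plus $2\Delta$. The second half of the sample is independent of $\Pi'$, and $\ln(2|\Pi'|)\le d\ell$. Applying the direct bound to $\Pi'$ gives (2). ∎

*Proof of Proposition 1.* Run Exp4 with rate $\mu$ on the experts $\Pi\cup\{0\}$, where expert $0$ is the pruned algorithm. Give expert $0$ prior mass $1/2$ and spread the rest uniformly.

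Expert $0$ advances only in rounds where it is drawn. The draw is independent of the current example, so it sees a prefix of an i.i.d. stream and the preceding analysis applies to it. Let $e(t)$ be its current phase, and update the weights with the losses $\hat c_{t,i}+3\gamma_{e(t)}\mathbb 1\{i\ne0\}$. Their weighted second moment is at most $2K+9/2\le6K$.

Let $L_{t,i}$ be the expected cost of expert $i$'s current policy. By F5,
$$\mathbb E\sum_tc_t^b(a_t)\le\mathbb E\sum_t\big(L_{t,i}-3\gamma_{e(t)}\mathbb 1\{i=0\}\big)+\mathbb E\sum_t3q_{t,0}\gamma_{e(t)}+\frac{\ln(1/q_{1,i})}\mu+3\mu KT.$$
The second term is the expected total of $3\gamma_e$ over expert $0$'s own rounds. By (7), it is at most $63\ell^3\sqrt{dT}+2$. This needs no assumption on the sources, because (1) always holds with $\theta^*=0$ and $\varepsilon=1$.

Taking $i=\pi^*$ gives the first claim. Taking $i=0$, and using (6) and the proof of Theorem 2, gives the second. ∎

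## D Proof of Theorem 3

All our lower bounds use the following combination of Assouad's method with the argument of Auer et al. (2002).

Split the contexts into $m$ cells of equal probability. Index instances by $\tau=(\tau_1,\dots,\tau_m)$, and let $P_\tau$ be the law of the learner's transcript, including the warm start. Let $\tau^i$ denote $\tau$ with coordinate $i$ set to $0$. We place a prior on $\tau$ and assume:

- If $x$ is in cell $i$ and $\tau_i\ne0$, one action $a(x,\tau_i)$ beats all others by at least $\eta$ in conditional ground-truth cost. Different values of $\tau_i$ give different actions.
- For each $\tau$ in the support of the prior, $\Pi$ contains a Bayes-optimal policy.
- $\mathbb P(\tau_i\ne0)=q$ for all $i$. Given this event and the other coordinates, $\tau_i$ is uniform on at least two values.

Let $R$ be the regret averaged over the prior, and define
$$\mathcal K=\frac1m\sum_i\mathbb E\big[\mathrm{KL}(P_{\tau^i}\|P_\tau)\mid\tau_i\ne0\big].$$

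**Lemma 2.** *If $\mathcal K\le1/8$, then $R\ge q\eta T/4$.*

*Proof.* Let $p_t(\cdot\mid x)$ be the law of $a_t$ given the earlier transcript and $x_t=x$. Let $F_{i,v}$ be the average of $p_t(a(x,v)\mid x)$ over $t$ and over $x$ in cell $i$. These are nonnegative functions of the transcript, with $\sum_vF_{i,v}\le1$.

Given $\tau_i\ne0$, the prior mean of $\mathbb E_{\tau^i}F_{i,\tau_i}$ is thus at most $1/2$. By Pinsker's and Jensen's inequalities, the corresponding mean of $\mathbb E_\tau F_{i,\tau_i}$, averaged over $i$, is at most $1/2+\sqrt{\mathcal K/2}\le3/4$. So in expectation at least $qT/4$ rounds incur regret at least $\eta$. No round incurs negative conditional regret. ∎

When the coordinates are independent and $q=1/2$, every nonnegative function $f$ satisfies
$$\mathbb E[f(\tau^i)\mid\tau_i\ne0]=\mathbb E[f(\tau)\mid\tau_i=0]\le2\,\mathbb Ef(\tau).\tag{14}$$

Call a cost vector *planted with gap $\eta$* if, at context $x$, its coordinates are independent Bernoulli variables with means $\frac12-\eta\mathbb 1\{a=\tau_x\}$. For $\eta\le1/4$, we have $\mathrm{kl}(\frac12,\frac12-\eta)\le3\eta^2$.

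*Proof of part (a).* In the first family, take $m$ equally likely contexts, $\Pi=[K]^m$, and $\tau$ uniform on $\Pi$. Plant $c^b$ with gap $\eta$ and $c^s$ with gap $\eta/\kappa$. The relabeling $c^s\mapsto\frac12+\kappa(c^s-\frac12)$ shows $(\kappa,0)$-decodability.

The chain rule, averaged over the $K$ values of $\tau_x$, gives
$$\mathcal K\le\frac{3\eta^2}m\Big(\frac n{\kappa^2}+\frac TK\Big).$$
Take the largest $\eta\le1/4$ for which this bound is at most $1/8$. Lemma 2 gives $R\ge c\min\{T,\sqrt{KmT},\kappa T\sqrt{m/n}\}$.

In the second family, use $m'=\min\{m,K\}$ contexts, plant $c^b$ as before, and set $c^s=\mathbf 1-e_x$. Giving action $a$ the cost $\frac12-\eta\sum_{j:\tau_j=a}(1-c^s(j))$ shows $(1,0)$-decodability. The warm start does not depend on $\tau$, so $\mathcal K\le3\eta^2T/(Km')$. Hence $R\ge c\min\{T,\sqrt{KmT},K\sqrt T\}$.

The larger of the two bounds gives (3). ∎

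*Proof of part (b).* Split $[K]$ into two halves $U$ and $V$. The context $(i,j)$ is uniform on $U\times V$, which we tile with $m=K^2/16$ cells of size $2\times2$.

Let the $\tau_k$ be independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Let $Z$ be the $K\times K$ matrix that equals $\tau_k\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on cell $k$ and is zero outside $U\times V$. Its rows and columns sum to zero, and $Z^2=0$.

Set $\bar u=\mathbf 1/K$ and $\eta=K/(40\sqrt T)\le1/(9K)$. Define
$$H=\tfrac34I+\tfrac14\bar u\mathbf 1^\top-\tfrac94\eta Z,\qquad\mathbb P(y=\cdot\mid i,j)=\tfrac13(e_i+e_j+\bar u)+\eta Ze_j.$$
Then $H$ is column-stochastic, and $H^{-1}=\frac43I-\frac13\bar u\mathbf 1^\top+4\eta Z$ has entries of magnitude at most $2$. Multiplying out,
$$\mathbb P(\tilde y=\cdot\mid i,j)=\tfrac14(e_i+e_j)+\tfrac12\bar u.$$
So $D^s$ does not depend on $\tau$.

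Let $\Pi$ consist of all policies that choose $i$ or $j$ at context $(i,j)$. The best action is $i$ if $Z_{ij}=1$ and $j$ if $Z_{ij}=-1$, with gap $\eta$. Any action outside $\{i,j\}$ incurs regret at least $1/4$, so such actions are played at most $4R$ times in expectation.

The feedback for action $a$ at $(i,j)$ depends on $\tau$ only through $Z_{aj}$, and hence on at most one coordinate. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The round contributes at most $5\eta^2$ to that coordinate's divergence if $a\in\{i,j\}$, and at most $6K\eta^2$ otherwise. By (14),
$$\mathcal K\le\frac{2\eta^2}m(5T+24KR).$$
If $R<\eta T/8$, then $24KR\le T$, so $\mathcal K\le192\eta^2T/K^2\le1/8$. This contradicts Lemma 2. Hence $R\ge\eta T/8=K\sqrt T/320$. ∎

## E Proof of Theorem 4

The upper bound follows from (13), (4) and the Exp4 bound in F5.

The lower bound uses the fact that linear scores can assign distinct actions to points in convex position in any order, an idea from Daniely & Helbertal (2013). Take $m=K^2/6$ equally likely contexts $(i,j)\in[K/3]\times[K/2]$. Let $\Pi$ consist of the maps that are injective in $j$ for each fixed $i$.

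Draw $\tau$ uniformly from $\Pi$, and plant $c^b$ with gap $\eta=\sqrt{K^3/(288T)}\le K^{-2}$. Given the other coordinates, each coordinate is uniform on more than $K/2$ values.

Let $s_j=2j/K$. At context $(i,j)$, set $c^s=\mathbf 1-e_{\tilde y}$, where $\tilde y$ equals $3i-2$, $3i-1$, $3i$ with respective probabilities $(1-s_j)^2$, $2s_j(1-s_j)$, $s_j^2$. This law does not depend on $\tau$. Thus $\mathcal K\le6\eta^2T/(Km)=1/8$, and Lemma 2 gives $R\ge cK^{3/2}\sqrt T$.

It remains to verify (4). On the three labels of group $i$, give the action $a=\tau_{(i,j')}$ the relabeled costs
$$s_{j'}^2,\qquad-s_{j'}(1-s_{j'}),\qquad(1-s_{j'})^2.$$
Give cost $1$ to actions that $\tau$ does not use in group $i$. This relabeling is affine in $c^s$ and bounded by $1$.

At context $(i,j)$, the mean relabeled cost of $\tau_{(i,j')}$ is $(s_j-s_{j'})^2$. It is therefore zero for the optimal action and at least $4/K^2\ge\eta$ for every other action. So (4) holds with $\alpha=1$ and $\Delta=0$. ∎

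## F Proof of Theorem 5

**Upper bound.** The bound $T$ is trivial. By F3, supervised empirical risk minimization has regret $O(T\sqrt{m\ln K/n})$.

For the third bound, let $T_0=\lceil(K\ln(2|\Pi|))^{1/3}T^{2/3}\rceil$. We may assume $T_0\le T$, which implies $T_0\ge K\ln(2|\Pi|)$. Play uniformly for $T_0$ rounds. For each permutation $\sigma'$, choose a policy minimizing
$$\frac1{T_0}\sum_{t\le T_0}K\,c_t^b(a_t)\,\mathbb 1\{a_t=\sigma'(\pi(x_t))\}.$$
For $\sigma'=\sigma$, the summands are unbiased for the supervised cost of $\pi$, lie in $[0,K]$, and have variance at most $K$. By F3, that policy has expected excess cost $O(\sqrt{K\ln(2|\Pi|)/T_0})$.

Select among the at most $K!$ policies using the warm start, which is independent of them, and play the winner thereafter. By F3, the selection adds $O(\sqrt{K\ln K/n})$ per round. This proves the upper bound.

**Lower bound with a known shift.** Take $m$ equally likely contexts, and let $\Pi$ be all maps into the odd actions. Independently for each $x$, let $\tau_x$ be $0$ with probability $1/2$ and a uniform odd action otherwise.

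Set $c^s(a)=1$ for even $a$, and plant $c^s$ with gap $\eta$ on the odd actions. Let $c^b(a+1)$ be distributed as $c^s(a)$, with indices modulo $K$.

Only even actions give informative feedback. Each incurs regret at least $1/2$, so they are played at most $2R$ times in expectation. Averaging over the $K/2$ nonzero values of $\tau_x$ and applying (14),
$$\mathcal K\le\frac{3\eta^2}m\Big(n+\frac{8R}K\Big).$$
Choose $\eta=\min\{\frac14,\sqrt{m/(48n)},(Km/(48T))^{1/3}\}$. If $R<\eta T/8$, then $\mathcal K\le1/8$, contradicting Lemma 2. Therefore
$$R\ge c\min\{T,\ T\sqrt{m/n},\ (Km)^{1/3}T^{2/3}\}.$$

**Lower bound with an unknown permutation.** Take $m'=\min\{m,K/2\}$ equally likely contexts, and let $\tau$ be uniform on $\Pi=\prod_x\{2x-1,2x\}$. Plant $c^s$ at $\tau_x$ and $c^b$ at the fixed action $2x$, both with gap $\eta$. Condition (5) holds for a permutation that swaps some of the pairs $\{2x-1,2x\}$.

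The bandit feedback does not depend on $\tau$, so $\mathcal K\le3\eta^2n/m'$. Lemma 2 gives $R\ge c\min\{T,\ T\sqrt{m/n},\ T\sqrt{K/n}\}$. The larger of the two lower bounds proves the theorem. ∎
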